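# Meta-RL without Prior Alignment: Short Meta-Regret Proofs for Thompson Sampling with Learned Q-Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Chen and Chen (2025) state meta-regret bounds of $\tilde O(H^4S^{3/2}\sqrt{ANK})$ and $\tilde O(H^4S^{3/2}\sqrt{AN^3K})$ for two algorithms that learn a Gaussian prior over $Q^*$-parameters. We replace their prior-alignment argument by two short information bounds on the algorithm's own random draws. The statements also need a correction. Their printed hypotheses force all rewards to vanish, and once either conflicting hypothesis is dropped, bias in the per-task estimates can make the meta-regret linear in $K$. We prove bounds with an explicit bias term for the same algorithms and oracle. When the bias is zero, as the original proof asserts, we recover both rates under the original convention on constants. Our proof is self-contained. It covers tabular MDPs with a diagonal oracle covariance, the only case in which the original paper analyzes single-task regret. We do not establish the rates for general features.

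## 1. Introduction

An agent that serves a stream of customers or patients faces many related Markov decision processes (MDPs). Thompson sampling offers a natural way to carry experience between them: estimate a prior from completed tasks and use it on the next one. *Meta-regret* measures the reward lost against an oracle that is given the prior.

Zhou, Chen and Chen (2025), henceforth ZCC, study this scheme for randomized least-squares value iteration (RLSVI). Their algorithm MTSRL learns the prior mean, and MTSRL$^+$ learns the covariance as well. Their Theorems 2 and 3 state that meta-regret grows as $\sqrt K$ over $K$ tasks. The proofs transform the early observation noise so that two posterior means coincide, and then control the resulting likelihood ratios by truncation, matrix concentration and covariance widening.

We do not align the posteriors. Two runs with different priors face the same environment, so their likelihood ratio involves only the algorithm's Gaussian draws. It suffices to bound the information that these draws carry about the prior.

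**Challenges.** Summing the information over $N$ episodes costs a factor $\sqrt N$. The MTSRL$^+$ rate can absorb this factor, but the MTSRL rate cannot. We remove it by observing that the algorithm uses only the largest sampled value at each state. An action then contributes information only in proportion to how often it is chosen, and the sum becomes harmonic.

**Our Contributions.**

- **Short sensitivity proofs.** Lemmas 1 and 2 replace the alignment analysis. They require no Gaussian observation noise, no widening and no bound on the length of initialization. Only second moments of the estimation error enter.
- **Complete rates.** We prove the single-task bound that the argument needs, and display all polynomial factors.
- **A correction.** Proposition 1 shows that the printed theorems hold only degenerately. Its counterexamples explain why our statements contain a bias term.

### 1.1 Related Work and Our Distinctions

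**Learned priors in bandits.** Alignment and widening are due to Bastani, Simchi-Levi and Zhu (2022). Peleg, Pearl and Meir (2022) also align covariances, and explore uniformly to keep their estimates unbiased. Closest to Lemma 2 are Kveton et al. (2021) and Simchowitz et al. (2021). They compare two runs round by round in total variation, obtaining a sensitivity quadratic in the number of rounds. *We sum relative entropies, which gives $N^{3/2}$, and we do not require the sampling law to be a true posterior.*

**Scores of Thompson sampling.** Min, Moallemi and Russo (2020) treat posterior draws as actions and differentiate the reward by the score-function formula. Lemma 1 starts from that idea. Its Fisher information calculation is of the kind familiar from censored data (Efron and Johnstone 1990). *We combine the two to bound the variance of the score by visit counts.*

**Randomized value functions.** Theorem 1 adapts known arguments: optimism from Russo (2019), comparison with a pessimistic perturbation from Zanette et al. (2020), and the $(1+1/H)$ recursion from Azar, Osband and Munos (2017). *We need a version that is uniform in the prior mean and controls a second moment.*

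**Biased value estimates.** Maximization (van Hasselt 2010) and adaptive sampling (Nie et al. 2018) are known sources of bias. *We show that each can cause linear meta-regret here.*

## 2. Problem Formulation with $Q^*$-Priors

### 2.1 Model Setup

The agent meets $K$ i.i.d. MDPs, each for $N$ episodes. Each MDP has $S$ states, $A$ actions, horizon $H$ and rewards in $[0,1]$. On task $k$, the optimal action-value function is $Q_h^*(s,a)=\Phi_h(s,a)\theta_h^{(k)}$, with $\theta^{(k)}_h\in\mathbb R^M$.

A *prior* is a collection $(\mu,\Sigma)=(\mu_h,\Sigma_h)_{h\le H}$. The oracle's prior is $(\theta^*,\Sigma^*)$. ZCC assume $\theta_h^{(k)}\sim\mathcal N(\theta_h^*,\Sigma_h^*)$. We do not assume that the tasks are Gaussian.

Throughout, $L=\log(2HSAN)$. The letter $C$ denotes absolute constants, and $\lesssim$ hides only such constants. Norms are Euclidean for vectors and operator norms for matrices.

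### 2.2 TSRL and TSRL$^+$ with a Given Prior

Write $\Phi_{ih}=\Phi_h(s_{ih},a_{ih})$ and $G_{nh}=\sum_{i<n}\Phi_{ih}^\top\Phi_{ih}$. Before episode $n$, TSRL draws, for $h=H,\dots,1$,

$$
\tilde\theta_{nh}\sim\mathcal N\Big(\Lambda_{nh}^{-1}\Big[\Sigma_h^{-1}\mu_h+\frac1{\beta_n}\sum_{i<n}\Phi_{ih}^\top\big(r_{ih}+\tilde V_{n,h+1}(s_{i,h+1})\big)\Big],\ \Lambda_{nh}^{-1}\Big). \tag{1}
$$

Here $\Lambda_{nh}=\Sigma_h^{-1}+G_{nh}/\beta_n$, $\tilde V_{nh}(s)=\max_a\Phi_h(s,a)\tilde\theta_{nh}$ and $\tilde V_{n,H+1}=0$. It then plays the greedy policy $\pi_n$. The targets use the current episode's draw, as in RLSVI and in ZCC's Appendices A and B.

TSRL$^+(\mu,\Sigma)$ begins with an *initialization* that uses the prior $(0,\lambda^{-1}I)$. It switches to $(\mu,\Sigma)$ once $G_{nh}\succeq\lambda_eI$ for every $h$, where $\lambda_e>0$. RLSVI keeps the initial prior throughout. The *oracle* runs TSRL$^+(\theta^*,\Sigma^*)$ on every task.

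## 3. Learning $Q^*$-Priors: MTSRL and MTSRL$^+$

After task $j$, run least-squares value iteration, that is, the backward regression in (1) without prior or noise. Call the result $\dot\theta^{(j)}$ when all episodes are used, and $\ddot\theta^{(j)}$ when only the initialization is used. If a Gram matrix is singular, take the minimum-norm solution.

### 3.1 MTSRL (Known Covariance)

The first $K_0\ge1$ tasks use RLSVI. Each later task $k$ uses TSRL$^+(\hat\theta^{(k)},\Sigma^*)$, where $\hat\theta^{(k)}$ is the average of $\dot\theta^{(1)},\dots,\dot\theta^{(k-1)}$.

### 3.2 MTSRL$^+$ (Unknown Covariance)

The first $K_1\ge2$ tasks use RLSVI. For $k>K_1$, let $\hat\theta_h^{(k)}$ be the average of $\ddot\theta_h^{(1)},\dots,\ddot\theta_h^{(k-1)}$. Let $\hat\Sigma_h^{(k)}$ be their unbiased sample covariance minus the fixed matrix $\mathbb E(\ddot\theta_h-\theta_h)(\ddot\theta_h-\theta_h)^\top$, which ZCC supply to the algorithm. Task $k$ uses TSRL$^+(\hat\theta^{(k)},\hat\Sigma^{(k)}+w_kI)$, or RLSVI if this covariance is not positive definite.

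We allow any widening $0\le w_k\le w/\sqrt k$, including none. ZCC's bound on the widened covariance requires the same decay.

## 4. Theory: Meta-Regret Analysis

Let $V^\pi$ and $V^*$ denote values averaged over the initial state. The regret on one task is

$$Z=\sum_{n\le N}(V^*-V^{\pi_n})\in[0,NH].$$

Let $J(\mu,\Sigma)=\mathbb EZ$ for TSRL$^+(\mu,\Sigma)$ on a random task. Task $k$ is independent of the prior $(\mu^{(k)},\Sigma^{(k)})$ used on it, so the meta-regret is

$$
\mathcal R_{K,N}=\sum_{k\le K}\mathbb E\big[J(\mu^{(k)},\Sigma^{(k)})-J(\theta^*,\Sigma^*)\big]. \tag{2}
$$

**Assumption 1 (Tabular model).** $\Phi_h=I$, $\theta^*\in[0,H]^{HSA}$, and each $\Sigma_h^*$ is diagonal with entries at least $\underline\lambda>0$.

**Assumption 2 (Tuning).** For some $\beta$ and all $n\le N$,
$$SH^3\log(2HSAn)\le\beta_n\le\beta,\qquad SH^3\le1/\lambda\le\beta.$$
Decreasing $\underline\lambda$ if necessary, we take $\underline\lambda\le\beta$.

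**Assumption 3 (Not needed for MTSRL$^+$).**

(i) Either $\underline\lambda\ge SH^3$ or $\lambda_e\ge SH^3\beta/\underline\lambda^2$.

(ii) In every task, every policy reaches every state at every stage with probability at least $\lambda_0>0$.

These conditions come from ZCC's proofs, which invoke their Theorem 4. That theorem assumes $\Phi_h=I$, a diagonal covariance and $\beta_n$ of the above order. Its proof also uses a bound on the ratio of $\beta_n$ to the prior variance that implies the first alternative in (i). Our second alternative admits narrow priors too. Their theorems leave $\lambda$ unspecified, and we give it the scale used by Russo (2019).

Condition (ii) follows by averaging ZCC's condition

$$\Phi_h(s,a)^\top\Phi_h(s,a)\succeq\lambda_0I\quad\text{for all }h,s,a. \tag{3}$$

The left side has rank one, so (3) forces $M=1$. Condition (ii) can hold for any $S$ and $A$.

**Bias.** For MTSRL, let $b$ be an almost sure bound, valid for all $j$, on the absolute entries of $\mathbb E[\dot\theta^{(j)}\mid\text{earlier tasks}]-\theta^*$. For MTSRL$^+$, let $b$ bound the absolute entries of $\mathbb E\hat\theta_h^{(k)}-\theta_h^*$ and $\mathbb E\hat\Sigma_h^{(k)}-\Sigma_h^*$, which do not depend on $k$. ZCC's proofs assert that the per-task estimates are unbiased, which gives $b=0$.

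**Single-task benchmark.** Put $R=L^2H^{3/2}S\sqrt{\beta AN}$. For $\beta=\tilde O(SH^3)$, this is $\tilde O(H^3S^{3/2}\sqrt{AN})$.

**Theorem 1.** *Under Assumptions 1 and 2, RLSVI satisfies $(\mathbb EZ^2)^{1/2}\lesssim R$ on every task. If Assumption 3(i) also holds, the same is true of TSRL$^+(\mu,\Sigma^*)$ for every $\mu\in[0,H]^{HSA}$.*

**Meta-regret of MTSRL and MTSRL$^+$.** Put
$$\kappa_0=\frac{\beta}{\underline\lambda}\sqrt{\frac A{\lambda_0}},\qquad \kappa_1=\Big(\frac\beta{\underline\lambda}\Big)^{3/2}(A+w).$$

**Theorem 2.** *Under Assumptions 1–3,*
$$
\mathcal R_{K,N}(\mathrm{MTSRL})\lesssim
\begin{cases}RK,&K\le K_0,\\ RK_0+\kappa_0RL\,(\sqrt K+bK),&K>K_0.\end{cases}
$$

**Theorem 3.** *Under Assumptions 1 and 2,*
$$
\mathcal R_{K,N}(\mathrm{MTSRL}^+)\lesssim
\begin{cases}RK,&K\le K_1,\\ RK_1+\kappa_1\sqrt{LH^3SAN^3}\,(\sqrt K+bK),&K>K_1.\end{cases}
$$

The proofs are in Appendices A–C.

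**Recovering the stated rates.** ZCC's $\tilde O$ suppresses polynomial factors in $M$, $\beta$, $1/\underline\lambda$ and $1/\lambda_0$, as their definitions of $K_0$, $K_1$ and $c_1,c_2,c_3$ show. Since $M=SA$, our $\kappa_0$ and $\kappa_1$ are factors of this kind.

Take $b=0$, $\beta=\tilde O(SH^3)$, $K_0=\tilde O(H^2)$ and $K_1=\tilde O(H^2N^2)$. Both small-$K$ bounds become $\tilde O(H^3S^{3/2}\sqrt{AN}K)$. For $K>K_i$, the inequality $K_i\le\sqrt{K_iK}$ gives

$$
\mathcal R_{K,N}(\mathrm{MTSRL})=\tilde O(H^4S^{3/2}\sqrt{ANK}),\qquad
\mathcal R_{K,N}(\mathrm{MTSRL}^+)=\tilde O(H^4S^{3/2}\sqrt{AN^3K}).
$$

The same holds whenever $b\lesssim K^{-1/2}$. The long exploration phases are unnecessary, since $K_0=1$ and $K_1=2$ are allowed.

The proofs never require $(\theta^*,\Sigma^*)$ to be the moments of the tasks. Theorem 2 also holds, with the same proof, if MTSRL averages the $\ddot\theta^{(j)}$. In that case $b=0$ automatically against the oracle with prior mean $\mathbb E\ddot\theta$.

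## 5. Details about the Printed Hypotheses

ZCC state their theorems for rewards in $[0,1]$ and Gaussian task parameters. Their Assumptions 1 and 2 require $\Sigma_h^*\succeq\underline\lambda I$, bounded features and $\|\theta_h^*\|\le S$.

**Proposition 1.**

*(a) Under these hypotheses, all rewards vanish almost surely. Every meta-regret is therefore zero, and the printed theorems hold trivially.*

*(b) If rewards may be unbounded, there is an instance satisfying the other hypotheses and (3) on which both algorithms have meta-regret $\Omega(K)$.*

*(c) If the task parameters need only have mean $\theta^*$ and covariance $\Sigma^*$, there is an instance satisfying the other hypotheses and (3) on which MTSRL, with $K_0=o(K)$, has meta-regret $\Omega(K)$.*

The proof is in Appendix D. Both examples have $M=1$. They refute the bias-free claims in the generality in which ZCC state them, but are not instances of our Assumption 1.

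## 6. Conclusion

The sensitivity of TSRL$^+$ to its prior can be read directly from its random draws. In the tabular setting, this yields ZCC's rates together with a term that accounts for biased estimates. The sensitivity bounds extend to arbitrary features (Remark 1 and Lemma 2). Neither paper supplies the single-task regret and moment bounds needed to obtain the rates in that generality.

## References

- Azar MG, Osband I, Munos R (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- Bastani H, Simchi-Levi D, Zhu R (2022). Meta dynamic pricing: Transfer learning across experiments. *Management Science* 68(3).
- Efron B, Johnstone IM (1990). Fisher's information in terms of the hazard rate. *Annals of Statistics* 18(1):38–62.
- Gross L (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics* 97(4):1061–1083.
- Kveton B, Konobeev M, Zaheer M, Hsu C, Mladenov M, Boutilier C, Szepesvári C (2021). Meta-Thompson sampling. arXiv:2102.06129.
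- Min S, Moallemi CC, Russo DJ (2020). Policy gradient optimization of Thompson sampling policies. arXiv:2006.16507.
- Nie X, Tian X, Taylor J, Zou J (2018). Why adaptively collected data have negative bias and how to correct for it. *AISTATS*.
- Peleg A, Pearl N, Meir R (2022). Metalearning linear bandits by prior update. *AISTATS*.
- Russo D (2019). Worst-case regret bounds for exploration via randomized value functions. arXiv:1906.02870.
- Simchowitz M, Tosh C, Krishnamurthy A, Hsu D, Lykouris T, Dudík M, Schapire RE (2021). Bayesian decision-making under misspecified priors with applications to meta-learning. arXiv:2107.01509.
- van Hasselt H (2010). Double Q-learning. *NIPS*.
- Zanette A, Brandfonbrener D, Brunskill E, Pirotta M, Lazaric A (2020). Frequentist regret bounds for randomized least-squares value iteration. *AISTATS*.
- Zhou R, Chen C, Chen E (2025). Prior-aligned meta-RL: Thompson sampling with learned priors and guarantees in finite-horizon MDPs. arXiv:2510.05446.

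## Appendix A. Proof of Theorem 1

Fix a task with transition kernel $P$, and fix an episode $n$. Let $\mathcal H_n$ contain all earlier observations and draws. For $x=(h,s,a)$, let $l$ be the number of earlier visits to $x$, of which $l(x,s')$ led to $s'$. Let $\mu(x)$ and $v(x)$ be the prior mean and variance currently in force. Set

$$
\nu=\frac{\beta_n}{v(x)},\qquad \sigma^2=\frac{\beta_n}{l+\nu},\qquad
\hat r(x)=\frac{\nu\mu(x)+\sum_{\text{visits}}r}{l+\nu},\qquad
\hat P(s'|x)=\frac{l(x,s')}{l+\nu},
$$

with $P=\hat P=0$ at stage $H$. Then (1) becomes

$$
\tilde\theta(x)=\hat r(x)+\zeta(x)+(\hat P\tilde V_{h+1})(x),\qquad \zeta(x)=\sigma(x)g(x), \tag{4}
$$

where the $g(x)$ are independent standard normals. Since $l=0$ occurs only during initialization,

$$0\le\hat r\le H,\qquad \sigma^2\le 2\beta/(l+1). \tag{5}$$

Let $\hat V^{\pi,\zeta}$ be the value of a deterministic Markov policy $\pi$ under rewards $\hat r+\zeta$ and the substochastic kernel $\hat P$. By (4), $\pi_n$ attains $F(\zeta)=\max_\pi\hat V^{\pi,\zeta}$.

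Put $\xi=\hat r+\hat PV_{h+1}^*-Q_h^*$. Subtracting Bellman equations gives, at $x=(h,s,\pi_h(s))$,

$$
\hat V_h^{\pi,\zeta}-V_h^\pi=\zeta+\xi+(\hat P-P)(V_{h+1}^\pi-V_{h+1}^*)+\hat P(\hat V_{h+1}^{\pi,\zeta}-V_{h+1}^\pi). \tag{6}
$$

**Concentration.** Let $L_n=\log(2HSAn)$. Apply the Hoeffding and Bernstein inequalities to the first $l$ outcomes at $x$, with a union bound over $x$, $s'$ and $l<n$. On an event $\mathcal E_n\in\mathcal H_n$ of probability at least $1-n^{-2}$,

$$
\Big|\sum_{\text{visits}}\big(r+V^*_{h+1}(s')-Q^*(x)\big)\Big|\lesssim H\sqrt{lL_n},\qquad
|l(x,s')-lP(s'|x)|\lesssim\sqrt{lP(s'|x)L_n}+L_n
$$

for all $x$ and $s'$. Both left sides vanish when $l=0$.

By Assumptions 2 and 3(i), either $v(x)\ge SH^3$ or $l\ge SH^3\beta/v(x)^2$. For RLSVI the first alternative always holds. In either case $SH^3\nu^2\le\beta_n(l+\nu)$, which says that $H\nu/(l+\nu)\le\sigma/\sqrt{HS}$. Using $\beta_n\ge SH^3L_n$, we obtain on $\mathcal E_n$

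$$
|\xi|\lesssim\frac{\sigma}{\sqrt{HS}},\qquad
H\|\hat P-P\|_1\lesssim\sigma+\frac{HSL}{l+1},\qquad
\hat P\le\Big(1+\frac1H\Big)P+\frac{CHL}{l+1}. \tag{7}
$$

The second bound uses Cauchy–Schwarz over $s'$. The third is entrywise and uses the arithmetic–geometric mean inequality. In the next three steps, condition on a history in $\mathcal E_n$.

**Optimism.** For a policy $\pi^*$ that is optimal from every state, the third term in (6) vanishes. Hence $\hat V^{\pi^*,\zeta}-V^*=\sum_xd(x)(\zeta+\xi)(x)$, where $d$ is the occupancy measure of $\pi^*$ under $\hat P$.

This sum is Gaussian with standard deviation $(\sum d^2\sigma^2)^{1/2}$. The support of $d$ has at most $HS$ points, so (7) and Cauchy–Schwarz bound the absolute mean by $C$ standard deviations. Therefore $\mathbb P(F(\zeta)\ge V^*)\ge p$ for an absolute constant $p>0$.

**Prediction error.** Take $\bar\zeta=C\sqrt L\,\sigma$, with $C$ large enough that the event $B=\{|\zeta|\le\bar\zeta\text{ entrywise}\}$ has probability at least $1-p/(2N)$.

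For any $\pi$ and any $|\zeta|\le\bar\zeta$, put $D_h=|\hat V_h^{\pi,\zeta}-V_h^\pi|$. By (5), $D_h\lesssim H\sqrt{\beta L}$. Thus (6) and (7) give

$$
D_h\le Ce(x)+\Big(1+\frac1H\Big)PD_{h+1},\qquad
e(x)=\sqrt{\beta L}\Big(\frac1{\sqrt{l+1}}+\frac{SH^2L}{l+1}\Big).
$$

Since $(1+1/H)^H<3$, unrolling along a trajectory $x_1,\dots,x_H$ of the true MDP yields

$$|\hat V^{\pi,\zeta}-V^\pi|\le\epsilon(\pi):=C\,\mathbb E_\pi\sum_he(x_h).$$

**One episode.** Let $F_-=F(-\bar\zeta)$. The function $F$ is nondecreasing, so on $B$,

$$V^{\pi_n}-\epsilon(\pi_n)\le F_-\le F(\zeta)\le V^{\pi_n}+\epsilon(\pi_n).$$

Optimism and $B$ occur together with probability at least $p/2$. Consequently,

$$\frac p2(V^*-F_-)_+\le\mathbb E[(F(\zeta)-F_-)\mathbf 1_B]\le2\,\mathbb E\epsilon(\pi_n).$$

On $B$ we also have $V^*-V^{\pi_n}\le V^*-F_-+\epsilon(\pi_n)$. Therefore

$$\mathbb E[V^*-V^{\pi_n}]\le(1+4/p)\,\mathbb E\epsilon(\pi_n)+H/N. \tag{8}$$

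**Summation.** Let $x_{nh}$ be the triple visited at stage $h$ of episode $n$. Each visit increases its count by one, so on every path

$$\sum_{n,h}e_n(x_{nh})\lesssim H\sqrt{\beta LSAN}+H^3S^2AL^{5/2}\sqrt\beta.$$

The first term is $\lesssim R$. The minimum of the second term and $NH$ is at most their geometric mean $H^2S\beta^{1/4}L^{5/4}\sqrt{AN}$. This is also $\lesssim R$, because $\beta\ge H^3$.

Put $X_n=(V^*-V^{\pi_n})\mathbf 1_{\mathcal E_n}\in[0,H]$. By (8) and the trivial bound $NH$, we have $\mathbb E[\sum_{m\ge n}X_m\mid\mathcal H_n]\lesssim R$ for every $n$. Hence

$$
\mathbb E\Big(\sum_nX_n\Big)^2\le2\sum_n\mathbb E\Big[X_n\Big(H+\mathbb E\Big[\sum_{m>n}X_m\,\Big|\,\mathcal H_{n+1}\Big]\Big)\Big]\lesssim R^2.
$$

Finally, $Z-\sum_nX_n$ has $L^2$ norm at most $H\sum_n\mathbb P(\mathcal E_n^c)^{1/2}\lesssim HL\lesssim R$. ∎

## Appendix B. Proof of Theorem 2

**Lemma 1 (Changing the mean).** *Under Assumptions 1–3, for $\mu,\mu'\in[0,H]^{HSA}$,*
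$$|J(\mu',\Sigma^*)-J(\mu,\Sigma^*)|\lesssim\frac{RL}{\underline\lambda}\sqrt{\frac\beta{\lambda_0}}\;\|\mu'-\mu\|.$$

*Proof.* Fix the task, put $\Delta=\mu'-\mu$, and run the algorithm with prior mean $\mu+t\Delta$ for $t\in[0,1]$. By (4), given everything generated earlier, the draws at one triple $(n,h,s)$ are

$$Y_a=m_a+\sigma_a(t\delta_a+g_a),\qquad a=1,\dots,A.$$

Here $m_a$ and $\sigma_a$ do not involve $t$. We have $\delta=0$ during initialization and $\delta(x)=\sigma(x)\Delta(x)/v(x)$ afterwards. In particular, after initialization,

$$\delta(x)^2\le\frac{\beta\,\Delta(x)^2}{\underline\lambda^2\,l},\qquad l\ge1. \tag{9}$$

The algorithm uses these draws only through the maximizer $\alpha$ and the maximum $y$. We record only this pair.

*Information in one maximum.* Let $\psi$ and $\Psi$ be the standard normal density and distribution function. The pair $(\alpha,y)$ has density

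$$f_t(\alpha,y)=\frac{\psi(z_\alpha)}{\sigma_\alpha}\prod_{a\ne\alpha}\Psi(z_a),\qquad z_a=\frac{y-m_a}{\sigma_a}-t\delta_a.$$

Its Fisher information is therefore

$$
\mathbb E(\partial_t\log f_t)^2=-\mathbb E\,\partial_t^2\log f_t
=\sum_a\delta_a^2\,\mathbb E\big[\mathbf 1_{\{\alpha=a\}}-\mathbf 1_{\{\alpha\ne a\}}(\log\Psi)''(z_a)\big].
$$

In the $a$th term, condition on the other draws. Then $\{\alpha=a\}=\{g_a>z\}$ for a fixed threshold $z$, and $z_a=z$ on the complement. Since $-(\log\Psi)''=z\psi/\Psi+\psi^2/\Psi^2$, the conditional expectation equals

$$u+\frac{\psi(z)^2}{\Psi(z)},\qquad\text{where }u=1-\Psi(z)+z\psi(z)=\mathbb E[g_a^2\mathbf 1_{\{g_a>z\}}].$$

Now $\psi(z)=\mathbb E[g_a\mathbf 1_{\{g_a>z\}}]=-\mathbb E[g_a\mathbf 1_{\{g_a\le z\}}]$. For $z\ge0$, Cauchy–Schwarz gives $\psi^2\le u(1-\Psi)\le u\Psi$. For $z\le0$, it gives $\psi^2\le(1-u)\Psi\le u\Psi$, because $u\ge1/2$. Thus

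$$\mathbb E(\partial_t\log f_t)^2\le2\,\mathbb E[\delta_\alpha^2g_\alpha^2]. \tag{10}$$

*Information in the run.* The environment's kernels do not depend on $t$. The score $T$ of the recorded run is therefore the sum of the terms $\partial_t\log f_t$, which are martingale differences. Given the draws of an episode, each state is visited at each stage with probability at least $\lambda_0$. Applying (10), this fact, and (9) in turn,

$$
\begin{aligned}
\mathbb ET^2&\le2\,\mathbb E\sum_{n,h,s}(\delta_ng_n)^2\big(h,s,\pi_{nh}(s)\big)
\le\frac2{\lambda_0}\,\mathbb E\sum_{n,h}(\delta_ng_n)^2(x_{nh})\\
&\le\frac{2\beta}{\lambda_0\underline\lambda^2}\,\mathbb E\Big[\max_{n,x}g_n(x)^2\Big]\sum_x\Delta(x)^2\sum_{l=1}^N\frac1l
\ \lesssim\ \frac{\beta L^2\|\Delta\|^2}{\lambda_0\underline\lambda^2}.
\end{aligned}\tag{11}
$$

The regret $Z$ is a bounded function of the recorded run, so

$$\Big|\frac{d}{dt}\mathbb E_tZ\Big|=|\mathbb E_t[ZT]|\le(\mathbb E_tZ^2)^{1/2}(\mathbb E_tT^2)^{1/2}.$$

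To justify differentiating under the expectation, note that the $\delta$'s are bounded and $\psi(z)/\Psi(z)\le1+\max(0,-z)$. Locally in $t$, the score is thus bounded by a fixed multiple of $1+\sum_{n,x}|g_n(x)|$, which has all exponential moments.

Apply Theorem 1 and (11), integrate over $t$, and average over the task. ∎

**Remark 1.** For arbitrary features satisfying (3), the reduction to maxima is unnecessary. After initialization, the score of the whole draw $\tilde\theta_{nh}$ has conditional variance
$$\Delta_h^\top\Sigma_h^{*-1}\Lambda_{nh}^{-1}\Sigma_h^{*-1}\Delta_h\le\frac{\beta\|\Delta_h\|^2}{\lambda_0\underline\lambda^2(n-1)}.$$
Summing gives the final bound in (11). Lemma 1 then holds with $R$ replaced by $\sup_t(\mathbb E_tZ^2)^{1/2}$.

*Proof of Theorem 2.* The oracle's regret is nonnegative, so by Theorem 1 each task $k\le K_0$ contributes $\lesssim R$ to (2).

By backward induction, every entry of $\dot\theta^{(j)}$ lies in $[0,H]$. Each entry of $\dot\theta^{(j)}-\theta^*$ is thus a martingale difference bounded by $H$ plus a term of size at most $b$. Hence

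$$\mathbb E\|\hat\theta^{(k)}-\theta^*\|\le\sqrt{HSA}\Big(b+\frac H{\sqrt{k-1}}\Big)\le\sqrt{\beta A}\Big(b+\frac1{\sqrt{k-1}}\Big).$$

By Lemma 1, each task $k>K_0$ contributes $\lesssim\kappa_0RL\,(b+(k-1)^{-1/2})$. Sum over $k$. ∎

## Appendix C. Proof of Theorem 3

We use the Gaussian logarithmic Sobolev inequality (Gross 1975). If $q$ is a Gaussian density with covariance $\Gamma$ and $p$ is a smooth positive density, then

$$\mathrm{KL}(p\|q)\le\tfrac12\,\mathbb E_p\big\|\Gamma^{1/2}\nabla\log(p/q)\big\|^2. \tag{12}$$

We need it only for Gaussian $p$.

**Lemma 2 (Changing mean and covariance).** *Let the features be arbitrary and $\Sigma_h\succeq\underline\lambda I$. Suppose that $U^2\ge\underline\lambda$ and that TSRL$^+(\mu,\Sigma)$ satisfies $\mathbb E\|\tilde\theta_{nh}-\mu_h\|^2\le U^2$ for all $n,h$. Then*
$$
J(\mu',\Sigma')-J(\mu,\Sigma)\lesssim HN^{3/2}\Big[\sum_h\Big(\frac{\|\mu_h'-\mu_h\|^2}{\underline\lambda}+\frac{U^2\|\Sigma_h'-\Sigma_h\|^2}{\underline\lambda^3}\Big)\Big]^{1/2}.
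$$

*Proof.* If $\|\Sigma'_h-\Sigma_h\|>\underline\lambda/2$ for some $h$, the right side is at least $NH/2$. The bound then holds whichever policy is run, including the fallback to RLSVI. So assume $\Sigma_h'\succeq(\underline\lambda/2)I$ for all $h$.

Let $p$ and $q$ be the densities of one draw after initialization, under $(\mu,\Sigma)$ and $(\mu',\Sigma')$ respectively, given the same past. The data terms in (1) cancel in their ratio. Dropping the index $h$,

$$
\nabla\log\frac pq(\theta)=\Sigma'^{-1}(\theta-\mu')-\Sigma^{-1}(\theta-\mu)
=\Sigma'^{-1}\big[(\Sigma-\Sigma')\Sigma^{-1}(\theta-\mu)-(\mu'-\mu)\big].
$$

The covariance of $q$ is at most $\Sigma'$, so (12) gives

$$\mathrm{KL}(p\|q)\le\frac{2\|\mu'-\mu\|^2}{\underline\lambda}+\frac{2\|\Sigma'-\Sigma\|^2}{\underline\lambda^3}\,\mathbb E_p\|\theta-\mu\|^2.$$

All other conditional laws in the two runs agree. By the chain rule, the divergence between the runs is at most $2N$ times the bracket in the statement. Since $0\le Z\le NH$, Pinsker's inequality finishes the proof. ∎

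*Proof of Theorem 3.* By Theorem 1, each task $k\le K_1$ contributes $\lesssim R$ to (2).

For the oracle, (4) and (5) give $|\tilde\theta_n(x)|\le H(H+\sqrt{2\beta}\max_{x'}|g_n(x')|)$. Lemma 2 therefore applies with $U^2=CSAH^2\beta L$.

Initialization ignores the learned prior, so the $\ddot\theta^{(j)}$ are i.i.d., with entries in $[0,H]$. Replacing one of them changes an entry of $\hat\theta^{(k)}$ by $\lesssim H/k$ and an entry of $\hat\Sigma^{(k)}$ by $\lesssim H^2/k$. By the Efron–Stein inequality, these entries have variances $\lesssim H^2/k$ and $\lesssim H^4/k$.

Put $\eta_k=b+k^{-1/2}$. Summing over entries, and bounding the operator norm by the Frobenius norm, gives

$$
\mathbb E\|\hat\theta_h^{(k)}-\theta_h^*\|^2\lesssim SAH^2\eta_k^2,\qquad
\mathbb E\|\hat\Sigma_h^{(k)}+w_kI-\Sigma_h^*\|^2\lesssim(SAH^2+w)^2\eta_k^2.
$$

Since $SH^3\le\beta$ and $\underline\lambda\le\beta$, each summand in Lemma 2 has expectation $\lesssim SAL\kappa_1^2\eta_k^2$. By Jensen's inequality, task $k>K_1$ contributes $\lesssim\kappa_1\sqrt{LH^3SAN^3}\,\eta_k$. Sum over $k$. ∎

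## Appendix D. Proof of Proposition 1

**(a)** The variable $\Phi_h(s,a)\theta_h^{(k)}$ is Gaussian and lies in $[0,H]$, so its variance is zero. Since $\Sigma_h^*\succ0$, it follows that $\Phi_h(s,a)=0$. Thus $Q^*=0$, and the nonnegative rewards vanish almost surely.

Both remaining examples have one state, actions $\{1,2\}$, $M=1$, $N=2$ and $\lambda_e=\lambda_0=1$. The positive parameters $\lambda,\beta_1,\beta_2$ are arbitrary. Initialization lasts exactly one episode, so only episode 2 contributes to meta-regret.

**(b)** Take $H=2$, $\Phi_1(a)=a$ and $\Phi_2(a)=(-1)^a$. Let $\theta_1\sim\mathcal N(-1/10,\tau^2)$ and $\theta_2\sim\mathcal N(0,\tau^2)$ be independent, with $0<\tau\le1/20$. The rewards at the two stages are

$$r_1=a\theta_1-|\theta_2|,\qquad r_2=(-1)^a\theta_2+\varepsilon,$$

where $\varepsilon$ is fresh standard normal noise. Then $Q_h^*=\Phi_h\theta_h$.

The least-squares estimates $\check\theta$ from $m\in\{1,2\}$ episodes satisfy

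$$\check\theta_2\sim\mathcal N(0,\tau^2+1/m),\qquad \check\theta_1=\theta_1+\gamma(|\check\theta_2|-|\theta_2|).$$

Here $\gamma=\sum a_i/\sum a_i^2\in[1/2,1]$, and the $a_i$ are the stage-1 actions. Given the earlier tasks, $\check\theta_1$ thus has bounded variance and mean at least

$$-\frac1{10}+\frac1{2\sqrt\pi}-\tau>\frac1{10}.$$

By Chebyshev's inequality, either learner's stage-1 prior mean on task $k$ is nonnegative with probability $1-O(1/k)$. This includes tasks run with RLSVI, whose prior mean is zero.

On that event, whatever the prior variance, (1) gives in episode 2

$$\tilde\theta_1\ge\Lambda^{-1/2}\big(g-|r_1|/\sqrt{\beta_2}\big),$$

where $r_1$ is the stage-1 reward of episode 1 and $g$ is an independent standard normal. A positive draw selects action 2, which loses $\max(0,-\theta_1)$. The learner's expected regret in this episode is therefore at least

$$
\mathbb E\Big[\max(0,-\theta_1)\,\Psi\Big(-\frac{2|\theta_1|+|\theta_2|}{\sqrt{\beta_2}}\Big)\Big]\ \xrightarrow{\ \tau\to0\ }\ \frac1{10}\Psi\Big(-\frac1{5\sqrt{\beta_2}}\Big)>0.
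$$

The oracle's expected regret in episode 2 tends to zero as $\tau\to0$. Indeed, its stage-1 draw converges to $-1/10$ in probability, and its stage-2 loss is at most $2|\theta_2|$. Fixing a small $\tau$ gives meta-regret $\Omega(K)$.

**(c)** Take $H=1$ and $\Phi(a)=a$. Let $\theta$ be uniform on $[1/8,3/8]$, with Bernoulli$(a\theta)$ rewards. Subscripts now index episodes. Under a prior $(\mu,v)$,

$$\mathbb P(a_2=2\mid a_1,r_1)=\Psi\Big(\frac{\mu/v+a_1r_1/\beta_2}{\sqrt{1/v+a_1^2/\beta_2}}\Big),$$

which increases strictly in both $\mu$ and $r_1$. Action 2 is always optimal, so $J(\mu,\Sigma^*)$ is strictly decreasing in $\mu$.

With $\varepsilon_i=r_i-a_i\theta$,

$$\dot\theta-\theta=\frac{a_1\varepsilon_1+a_2\varepsilon_2}{a_1^2+a_2^2}.$$

The $\varepsilon_2$ term has mean zero. Given $(\theta,a_1,r_1)$, the expected weight on $\varepsilon_1$ is strictly smaller when $r_1=1$ than when $r_1=0$. The $\varepsilon_1$ term therefore has negative mean.

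All estimates, and hence all prior means used, lie in $[0,1]$. By continuity and compactness, the bias is at most $-\eta$ for some $\eta>0$, uniformly over $\mu\in[0,1]$ and $v\in\{\Sigma^*,1/\lambda\}$. Thus $\hat\theta^{(k)}\le\theta^*-\eta/2$ with probability $1-O(1/k)$. Each task $k>K_0$ then contributes at least

$$J(\theta^*-\eta/2,\Sigma^*)-J(\theta^*,\Sigma^*)-O(1/k)$$

to (2), and the sum is $\Omega(K)$. ∎
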